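\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Efficient Regret Without a Gap, at the Optimal Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combination of $K$ experts has efficient regret if its regret has the same order as that of the best expert. Anderson and Leith obtained this for two experts whose regrets are either suitably separated or very close. We remove these conditions, for any number of experts. Our algorithm exceeds the regret of each expert by at most a multiple of the largest amount by which that expert trails the leader. The first $n_0$ steps can be disregarded, for any $n_0$ chosen in hindsight, at a cost of $O(\sqrt{n_0\log K})$, so the minimax rate is retained. We also determine the best possible ratio between the regret of a combination and the smallest peak regret of an expert. It is exactly $2.7955\ldots$ for two experts and $\log K+2\log\log K+O(1)$ in general.
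\end{abstract}

\section{Introduction}

This paper is about combining $K$ experts in online linear optimisation so that the combination inherits the regret rate of the best of them. \citet{AL} call this \emph{efficient regret}. The usual guarantee after $n$ steps has an additive overhead of $O(\sqrt{n\log K})$, which swamps the regret of the best expert when that is bounded or logarithmic.

A typical application is a forecasting service that runs several hand-built heuristics next to a conservative learner. One heuristic may be excellent on the data at hand. We do not know which one, or how good it is, and we cannot restart or modify any of them. We would like to match its rate and still be protected if none of them is good.

The main theorem of \citet{AL} treats two experts with regrets $\R_{1,n},\R_{2,n}$ and has a parameter $\beta\ge0$. Write $D_n=\R_{2,n}-\R_{1,n}$. Their algorithm comes within $O(\sqrt{n_0})$ of the better expert if $D_n\ge0$ from step $n_0$ on, or if $D_n\le-\sqrt n-\beta\log n$ from step $n_0$ on. It comes within $O(\sqrt{n_0})$ of expert 1 if $|D_n|\le\beta\log n$ from step $n_0$ on. In all other cases the overhead is $O(\sqrt n)$. Thus, when expert 2 has bounded regret, the guarantee is $O(\log n)$ if expert 1 has regret $\frac\beta2\log n$, and $O(\sqrt n)$ if expert 1 has regret $n^{1/3}$.

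We show that one inequality covers all regimes. For every $K\ge2$ and $\eps\in(0,1]$ we give a deterministic algorithm whose regret satisfies
\begin{equation}\label{eq:intro}
\R_n\le\R_{k,n}+(1+\eps)\kappa_K\max_{n_0\le i\le n}\Big(\R_{k,i}-\min_j\R_{j,i}\Big)
+O\Big(\log K+\eps^{-2}\sqrt{(1+n_0)\log K}\Big)
\end{equation}
for all experts $k$ and all $n_0\le n$ simultaneously (Theorem~\ref{thm:main}). Taking $n_0=0$ gives efficient regret at every rate, provided no expert's regret is negative of a larger order, a proviso that cannot be dropped. Taking $n_0=n$ gives the minimax rate. The coefficient is
\[
\kappa_2=1.7955\ldots,\qquad \kappa_K=\log K+2\log\log K+O(1).
\]
We prove that $\kappa_2$ is optimal and that $\kappa_K$ is optimal up to an additive universal constant, even among algorithms with no worst-case guarantee (Theorem~\ref{thm:ratio}). A biased version of the algorithm recovers each case of the theorem of Anderson and Leith, up to constants. We also show that their guarantee for similar experts is itself incompatible with efficient regret.

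\subsection{Related Work}

Three lines of work are relevant. The first seeks better bounds on easy sequences. Second-order bounds replace $n$ by a sum of squared losses or excess losses \citep{CMS,GSE}. FlipFlop \citep{FlipFlop} and SMART \citep{SMART} are within a constant factor of both the regret of Follow the Leader and a worst-case bound. In particular, they already have bounded overhead when one expert is eventually the only leader. These bounds can be of order $\sqrt n$ when the lead changes often, even if no expert ever falls more than one unit behind. The methods of \citet{EKMW} and \citet{SNL} have constant regret to one benchmark, which must be named in advance.

The second line combines learning algorithms at a multiplicative or constant cost. \citet{Cutkosky} does so on unconstrained domains by adding iterates. The closest result to ours is the combiner of \citet{BCKP}. It takes $K$ learners that can be restarted and have regret bounds monotone in the time interval. By doubling a budget and eliminating the learners that exceed it, it comes within a factor $O(\log K)$ of the best bound. Similar arguments, and ratios of order $\log K$, are classical for combining competitive algorithms and for traversing disjoint paths \citep{ABM,FFKRRV}. We therefore do not claim the order $\log K$ as new. Our contributions are the sharp coefficient, the matching lower bounds, and the form of \eqref{eq:intro}. That inequality needs no control over the experts, charges only for differences between their regrets, and includes the additive worst-case guarantee.

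The third line supplies techniques. Reducing a position as a running maximum grows is the idea behind pathwise proofs of Doob's inequalities \citep{ABPST}, and our lower bounds use the associated martingale viewpoint. Balancing the cost of Hedge against that of a bolder strategy is the idea behind FlipFlop. Finally, $1+2\kappa_2=4.5911\ldots$ is the optimal ratio for randomised search on a line \citep{BN,KRT}. The number is thus familiar, although we use no result about search.

\section{Preliminaries}

Let $X$ be a compact convex set. At step $i$ expert $k\in\{1,\dots,K\}$ proposes $z_{k,i}\in X$. We pick a probability vector $x_i$ and play $\sum_kx_{k,i}z_{k,i}$, after which a loss vector $\ell_i$ is revealed. Put $b_{k,i}=\ell_i^\top z_{k,i}$, so that our loss is $b_i^\top x_i$. Let $L_{k,n}=\sum_{i\le n}b_{k,i}$ and $L_n^*=\min_kL_{k,n}$. Our regret and that of expert $k$ are
\[
\R_n=\sum_{i=1}^nb_i^\top x_i-\min_{y\in X}\sum_{i=1}^n\ell_i^\top y,
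\qquad
\R_{k,n}=L_{k,n}-\min_{y\in X}\sum_{i=1}^n\ell_i^\top y .
\]
We assume that $v_i=\max_kb_{k,i}-\min_kb_{k,i}$ is at most 1, and put $V_n=\sum_{i\le n}v_i^2\le n$. The assumption $\|b_i\|_2\le1$ of \citet{AL} reduces to this one on dividing the losses by $\sqrt2$. Our algorithm sees only the vectors $b_i$. Logarithms are natural and $t_+=\max\{t,0\}$.

The \emph{lag} and the \emph{peak lag} of expert $k$ are
\[
\Delta_{k,i}=\R_{k,i}-\min_j\R_{j,i}=L_{k,i}-L_i^*,
\qquad
G_k(n_0,n)=\max_{n_0\le i\le n}\Delta_{k,i}.
\]
We have $\Delta_0=0$ and $0\le\Delta_{k,i}\le\Delta_{k,i-1}+1$. Since the entries of $x_i$ sum to one,
\begin{equation}\label{eq:identity}
\R_n-\R_{k,n}=\sum_{i=1}^nx_i^\top(\Delta_i-\Delta_{i-1})-\Delta_{k,n}.
\end{equation}

To measure efficiency, let the \emph{efficiency ratio} $c_K$ be the infimum of the numbers $c$ for which some algorithm and some constant $C$ satisfy
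\begin{equation}\label{eq:ratio}
\R_n\le c\,\min_k\max_{i\le n}\R_{k,i}+C
\end{equation}
whenever the regrets of the experts are nonnegative. Allowing randomised algorithms, with \eqref{eq:ratio} required in expectation on each fixed sequence, changes nothing, because such an algorithm can be replaced by its mean action. Example~\ref{ex:necessary} explains the running maximum and the sign condition.

The next example shows why the peak lag is a useful quantity.

\begin{example}\label{ex:hard}
Let $X=[0,1]^2$ and let expert $k$ propose the unit vector $e_k$. Choose the losses so that $\R_{2,i}=1/2$ for all $i\ge1$, while $\R_{1,i}$ alternates between 1 and 0 for $n/2$ steps and then climbs linearly to $n^{1/3}$. Follow the Leader has linear regret, $V_n=\Theta(n)$, and only the worst case of the theorem of \citet{AL} applies. Bounds in terms of these quantities give nothing better than $O(\sqrt n)$. However $G_2(0,n)=1/2$, so \eqref{eq:intro} gives bounded regret, whichever way the experts are labelled.
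\end{example}

\section{Lag Property of Capped Weighting Rules}

Summing \eqref{eq:identity} by parts shows that regret is incurred by taking weight away from a lagging expert, at a price equal to its lag. We will keep a level $M_k$ that records the peak lag of expert $k$, and change the weights when the levels change. Oscillations below the current levels are then free. To protect against the worst case we cap the levels at a slowly growing value $S$. An expert that reaches the cap gets no weight of its own, and any unassigned weight is passed to Hedge.

A \emph{$(\kappa,A)$-rule} assigns to each $S\ge1$ and $M\in[1,S]^K$ a weight vector $u(S,M)\in[0,1]^K$ and a potential $\Phi(S,M)\ge0$. The unassigned weight $q=1-\sum_ku_k$ must be nonnegative, and we require the following.
\begin{itemize}
\item[(W1)] If $M_k=S$ then $u_k=0$.
\item[(W2)] For fixed $S$, $q$ is nondecreasing in each $M_k$. If $q>0$ then $S\le A\min_kM_k$.
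\item[(W3)] If $S\le S'$ and $M\le M'$ coordinatewise, then
\[
\sum_kM_k\big(u_k(S,M)-u_k(S',M')\big)_+\le\Phi(S',M')-\Phi(S,M).
\]
\item[(W4)] For every $k$ we have $\Phi+\sum_{j\ne k}u_jM_j\le\kappa M_k$.
\end{itemize}

Given a rule and $\delta>0$, the \emph{peak lag method} is defined as follows. For $i\ge0$ let $S_i$ be the smallest of $1,2,4,\dots$ such that $\delta S_i\ge\sqrt{(1+V_i)(\log K)/2}$. Set
\[
M_{k,0}=1,\qquad M_{k,i}=\max\big\{M_{k,i-1},\ \min\{1+\Delta_{k,i},S_i\}\big\}.
\]
Write $u_i,q_i,\Phi_i$ for the values of the rule at $(S_i,M_i)$. At step $i+1$ play
\begin{equation}\label{eq:update}
x_{i+1}=u_i+q_i\pi_{i+1},\qquad
\pi_{k,i+1}=\frac{e^{-\eta_iL_{k,i}}}{\sum_je^{-\eta_iL_{j,i}}},\qquad
\eta_i=\frac{2\log K}{\delta S_i}.
\end{equation}

\begin{lemma}[Lag Bound]\label{lem:lag}
With a $(\kappa,A)$-rule, update \eqref{eq:update} satisfies, for all $k$ and $0\le n_0\le n$,
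\[
\R_n\le\R_{k,n}+(\kappa+2A\delta)\max\Big\{1+G_k(n_0,n),\ \frac1\delta\sqrt{2(1+V_{n_0})\log K}\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge1$. We bound the contributions of the two terms of \eqref{eq:update} to \eqref{eq:identity} separately.

If $u_{j,i-1}>0$ then $M_{j,i-1}<S_{i-1}$ by (W1), and hence $M_{j,i-1}\ge1+\Delta_{j,i-1}\ge\Delta_{j,i}$. Summation by parts, followed by (W3) and (W4), gives
\begin{align*}
\sum_{i=1}^nu_{i-1}^\top(\Delta_i-\Delta_{i-1})-\Delta_{k,n}
&=\sum_{i=1}^{n-1}(u_{i-1}-u_i)^\top\Delta_i+u_{n-1}^\top\Delta_n-\Delta_{k,n}\\
&\le\Phi_{n-1}-\Phi_0+\sum_{j\ne k}u_{j,n-1}M_{j,n-1}
\ \le\ \kappa M_{k,n}.
\end{align*}

For the second term put $r_i=\pi_i^\top(\Delta_i-\Delta_{i-1})$. Divide the steps $1,\dots,n$ into epochs according to the value of $S_{i-1}$. Consider an epoch $s,\dots,t$ with cap $S$ and rate $\eta=2\log K/(\delta S)$. We have $V_t\le1+V_{t-1}\le2\delta^2S^2/\log K$. By Lemma~\ref{lem:hedge} in the Appendix,
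\[
\sum_{i=m}^tr_i\le\frac{\log K}{\eta}+\frac{\eta V_t}{8}\le\delta S\qquad(s\le m\le t).
\]
By (W2), $q_{i-1}$ is nondecreasing during the epoch. So $\sum_{i=s}^tq_{i-1}r_i$ is a combination of these sums whose coefficients are nonnegative and add up to $q_{t-1}\le1$. It is therefore at most $\delta S$, and by (W2) it is zero unless $S\le AM_{k,n}$. The caps of different epochs are distinct powers of two, so all epochs together contribute at most $2A\delta M_{k,n}$.

Thus $\R_n-\R_{k,n}\le(\kappa+2A\delta)M_{k,n}$. Finally $M_{k,n}\le\max\{S_{n_0},1+G_k(n_0,n)\}$, and $S_{n_0}$ is either 1 or less than $\delta^{-1}\sqrt{2(1+V_{n_0})\log K}$.
\end{proof}

\section{Peak Lag Method}

It remains to construct rules with $\kappa$ as small as possible.

\subsection{Two Experts}

Let $\rho=3.5911\ldots$ be the solution of $\log\rho=1+1/\rho$. Put $\alpha=1/(2\log\rho)$, so that $\alpha(1+\rho)=\rho/2$. Write $k'=3-k$ for the other expert and $P_{[0,1]}$ for projection onto $[0,1]$. Define
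\begin{equation}\label{eq:two}
u_k=P_{[0,1]}\Big(\alpha\log\frac{\min\{\rho M_{k'},S\}}{M_k}\Big),\qquad
\Phi=\alpha\min\big\{M_1+M_2,\ (1+\rho)M_1,\ (1+\rho)M_2\big\}.
\end{equation}
Without the cap this reads $u_k=P_{[0,1]}(\frac12+\alpha\log M_{k'}-\alpha\log M_k)$. That is the lazy subgradient update with a constant step size, applied to the logarithms of the levels in place of the cumulative losses.

\begin{lemma}[Two-Expert Rule]\label{lem:two}
Formula \eqref{eq:two} defines a $(\rho/2,\rho^2)$-rule.
\end{lemma}

\begin{proof}
Without the cap the weights sum to one, and the cap can only lower them, so $q\ge0$. Property (W1) is immediate.

For (W2), view $u_1$ and $u_2$ as continuous piecewise linear functions of $\log M_1$. The slope of $u_1$ is 0 or $-\alpha$. The slope of $u_2$ is 0 or $\alpha$, and it is $\alpha$ only on pieces where $\rho M_1<S$ and $1/\rho<M_1/M_2<\rho$. On those pieces $1<\min\{\rho M_2,S\}/M_1<\rho^2$, so $u_1$ has slope $-\alpha$. Hence $q$ is nondecreasing in $M_1$, and likewise in $M_2$. Now suppose that $M_1\le M_2$ and $S>\rho^2M_1$. If $M_2\le\rho M_1$ the cap has no effect, and otherwise $u_1=1$. In both cases $q=0$.

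For (W3), pass from $(S,M)$ to $(S',M')$ by raising first $S$, then $M_1$, then $M_2$. The left side of (W3) is at most the integral of $\sum_kM_k(-du_k)_+$ along this path, and $\Phi$ is nondecreasing along it. The weight $u_k$ falls only while $M_k$ is being raised and $M_k<\rho M_{k'}$. There $-M_k\,du_k\le\alpha\,dM_k$. Also $M_1+M_2<(1+\rho)M_{k'}$ there, so $d\Phi\ge\alpha\,dM_k$. Integrating gives (W3).

For (W4), if $M_{k'}\ge\rho M_k$ then $u_{k'}=0$ and $\Phi\le\alpha(1+\rho)M_k$. Otherwise $\log t\le t-1$ gives
\[
\Phi+u_{k'}M_{k'}\le\alpha(M_k+M_{k'})+\alpha(\rho M_k-M_{k'})=\alpha(1+\rho)M_k.\qedhere
\]
\end{proof}

\subsection{Any Number of Experts}

Let $\mu=\mu_K$ be the positive solution of
\[
e^\mu=1+K(1+\mu)^2.
\]
It is unique because $(e^\mu-1)/(1+\mu)^2$ increases from 0 to $\infty$. It satisfies $\mu_K>2$ and $\mu_K=\log K+2\log\log K+o(1)$. Fix $a\ge1$ and put $\lambda=a+\mu$. Define $w(\xi)=\psi(\xi)=0$ for $\xi\le a$, and for $\xi>a$ let
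\[
w(\xi)=\frac1Z\int_a^\xi\frac{e^t}{t}\,dt,\qquad
\psi(\xi)=\frac1Z\int_a^\xi\frac{e^t}{t^2}\,dt,\qquad\text{where }
Z=\int_a^\lambda\frac{e^t}{t}\,dt .
\]
Put $\nu=e^a/(aZ)$. Let $s=s(S,M)$ be the largest number in $[0,aS]$ with $\sum_kw(s/M_k)\le1$. The rule is
\begin{equation}\label{eq:many}
u_k=w(s/M_k),\qquad \Phi=(1+K\nu)s-\sum_ks\,\psi(s/M_k).
\end{equation}
Evaluating it requires solving one monotone scalar equation.

\begin{lemma}[General Rule]\label{lem:many}
Formula \eqref{eq:many} defines a $(\kappa,\lambda/a)$-rule with
\[
\kappa=\lambda+\frac{\lambda^2}{a(1+\mu)^2}.
\]
If $a\le\mu^2$ then $\kappa\le a+\mu+1$.
\end{lemma}

\begin{proof}
If $M_k=S$ then $s/M_k\le a$, which gives (W1). We have $q=(1-\sum_kw(aS/M_k))_+$, and this is nondecreasing in $M$. Since $w(\lambda)=1$, it is positive only if $aS/M_k<\lambda$ for every $k$. This gives (W2). Note also that $s\le\lambda M_k$ for every $k$, and that $s$ is nondecreasing in $S$ and $M$.

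Put $g(\sigma,m)=\sigma\psi(\sigma/m)$. For $\xi>a$ we have $\xi\psi'(\xi)=w'(\xi)$. Integrating the identity $(e^t/t)'=e^t/t-e^t/t^2$ from $a$ to $\xi$ gives $w'(\xi)+\psi(\xi)=w(\xi)+\nu$. Hence, except at the kink $\sigma=am$,
\begin{equation}\label{eq:derivatives}
\frac{\partial g}{\partial m}=m\,\frac{\partial}{\partial m}w(\sigma/m),\qquad
\frac{\partial g}{\partial\sigma}\le w(\sigma/m)+\nu .
\end{equation}
Summing the second relation over $m=M_1,\dots,M_K$ and integrating over $\sigma\in[0,s]$ shows that $\Phi\ge0$.

For (W3), let $s'=s(S',M')\ge s$. By the first relation in \eqref{eq:derivatives},
\[
M_k\big(w(s/M_k)-w(s'/M_k')\big)_+\le M_k\big(w(s/M_k)-w(s/M_k')\big)\le g(s,M_k)-g(s,M_k').
\]
For $\sigma\le s'$ we have $\sum_kw(\sigma/M_k')\le1$, so the second relation gives
\[
0\le(1+K\nu)(s'-s)-\sum_k\big(g(s',M_k')-g(s,M_k')\big).
\]
Summing the first display over $k$ and adding the second yields (W3).

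For (W4), observe that $\xi\psi(\xi)\ge w(\xi)$, so $g(s,M_j)\ge u_jM_j$. Therefore
\[
\Phi+\sum_ju_jM_j\le(1+K\nu)s\le(1+K\nu)\lambda M_k .
\]
Since $Z\ge(e^\lambda-e^a)/\lambda$, we have $K\nu\le K\lambda/(a(e^\mu-1))=\lambda/(a(1+\mu)^2)$, which gives the stated $\kappa$. The last claim follows from $(a+\mu)^2-a(1+\mu)^2=(a-1)(a-\mu^2)$.
\end{proof}

We can now state the main result.

\begin{theorem}[Peak Lag Efficiency]\label{thm:main}
Put $\kappa_2=\rho/2$, and $\kappa_K=\mu_K+2$ for $K\ge3$. For every $K\ge2$ and $\eps\in(0,1]$ there are a rule and a value of $\delta$ such that update \eqref{eq:update} satisfies
\begin{equation}\label{eq:main}
\R_n\le\R_{k,n}+(1+\eps)\kappa_K\,G_k(n_0,n)+C(n_0)
\end{equation}
for every loss sequence, every expert $k$ and all $0\le n_0\le n$, where
\[
C(n_0)=2\kappa_K+74\,\eps^{-2}\sqrt{(1+V_{n_0})\log K}.
\]
In particular the following hold.
\begin{enumerate}
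\item \emph{Eventual Leader.} If one expert has the lowest regret at all steps from $n_0$ to $n$, ties allowed, then $\R_n\le\min_k\R_{k,n}+C(n_0)$.
\item \emph{Every Rate.} Let $f$ be nondecreasing. If for $n_0\le i\le n$ one fixed expert has regret at most $f(i)$ and all experts have regret at least $-f(i)$, then $\R_n\le(1+4\kappa_K)f(n)+C(n_0)$.
\item \emph{Nonnegative Regrets.} If the regrets of the experts are nonnegative, then
\[
\R_n\le\big(1+(1+\eps)\kappa_K\big)\min_k\max_{i\le n}\R_{k,i}+C(0).
\]
\item \emph{Worst Case.} Always $\R_n\le\min_k\R_{k,n}+C(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $K=2$ use Lemma~\ref{lem:two}, where $A=\rho^2<13$, and take $\delta=\eps\kappa_2/26$. For $K\ge3$ use Lemma~\ref{lem:many} with $a=1+\eps\mu/2\le\mu^2$. Then $\kappa\le(1+\eps/2)\kappa_K$ and $A=1+\mu/a\le3/\eps$, and we take $\delta=\eps^2\kappa_K/12$. In both cases
\[
\kappa+2A\delta\le(1+\eps)\kappa_K,\qquad \sqrt2\,(1+\eps)\kappa_K/\delta\le74\,\eps^{-2},
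\]
so Lemma~\ref{lem:lag} gives \eqref{eq:main}. In case 1 the leader has $G_k(n_0,n)=0$. In case 2 the given expert has $G_k(n_0,n)\le2f(n)$. In case 3 every expert has $G_k(0,n)\le\max_{i\le n}\R_{k,i}$. For case 4 take $n_0=n$ and let $k$ be a leader at step $n$.
\end{proof}

\subsection{Discussion}

The algorithm is not told $f$, $n_0$ or the horizon, and it treats the experts symmetrically. Suppose that the regrets are bounded below and that one of them is bounded above. Then the combination has bounded regret, whether the other regrets grow like $\log n$, grow like $n^{1/3}$, or cross the best one infinitely often. For two experts, case 1 reduces the required gap from $\sqrt n+\beta\log n$ to zero.

The constant 74 is the result of tuning for the coefficient of $G_k$. In Lemma~\ref{lem:lag} the coefficient of $\sqrt{(1+V_{n_0})\log K}$ is $\sqrt2(\kappa/\delta+2A)$. If we use Lemma~\ref{lem:many} with $a$ a large multiple of $\mu$, and take $\delta$ a large multiple of $\kappa$, this is as close to $2\sqrt2$ as we wish. The coefficient of $G_k$ remains $O(\log K)$. For two experts with $\|b_i\|_2\le1$ this tuning has worst-case overhead at most $3.4\sqrt n+O(1)$, against $4.5\sqrt n+3\beta\log n$ in \citet{AL}.

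\subsection{Adding a Default Expert}

One guarantee of \citet{AL} does not follow directly from \eqref{eq:main}, namely bounded overhead relative to expert 1 throughout the band $|D_n|\le\beta\log n$. Lemma~\ref{lem:conflict} below shows that no efficient algorithm has this property. When it is wanted, it can be obtained by their device of biasing the losses.

\begin{corollary}[Default Expert]\label{cor:default}
Let $K=2$ and $\beta\ge0$. There is an algorithm with the following properties for all $n$ and $n_0\ge1$, where the implied constants depend only on $\beta$.
\begin{enumerate}
\item If $D_i\ge-\beta\log i$ for all $i\ge n_0$, then $\R_n\le\R_{1,n}+O(\sqrt{n_0})$.
\item If $D_i\le-\sqrt i-\beta\log i$ for all $i\ge n_0$, then $\R_n\le\R_{2,n}+O(\sqrt{n_0})$.
\item Always $\R_n\le\min\{\R_{1,n},\R_{2,n}\}+O(\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $h_0=0$ and $h_i=\beta\log i$ for $i\ge1$. Run the method of Theorem~\ref{thm:main} with $\eps=1$ on the cumulative losses $(L_{1,i}-h_i,L_{2,i})/(1+\beta)$. Use $i$ in place of $V_i$, which is allowed because the proof uses $v_i$ only as an upper bound on the range of $b_i$.

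After undoing the scaling, the true excess loss over expert 1 is at most the modified one. The true excess loss over expert 2 is the modified one plus $\sum_{i\le n}x_{1,i}(h_i-h_{i-1})$, and this sum is at most $h_n$. Cases 4 and 1 of Theorem~\ref{thm:main} now give statements 3 and 1, with statement 3 covering $n<n_0$.

In statement 2, expert 2 leads the modified problem from step $n_0$ on. So for $i\ge n_0$ we have $M_{2,i}\le S_{n_0}=O(\sqrt{n_0})$, whereas $M_{1,i}\ge\min\{\sqrt i/(1+\beta),S_i\}=\Omega(\sqrt i)$. After $O(n_0)$ steps $M_{1,i}\ge\rho^2M_{2,i}$, and from then on $u_{2,i}=1$ by \eqref{eq:two}. The extra sum is therefore $O(1+\log n_0)$, and case 1 of the theorem completes the proof.
\end{proof}

\section{Limits on Efficient Regret}

\subsection{Shifts and Gambles}

Take $X=[0,1]^K$ and $z_{k,i}=e_k$. While the vector $L$ of cumulative losses is nonnegative, the origin is a best fixed action, so every regret equals the corresponding cumulative loss. We build random loss sequences from two moves.

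A \emph{shift by $\sigma$} adds $\sigma$ to every coordinate of $L$, in finitely many small equal steps. It costs every algorithm exactly $\sigma$.

A \emph{gamble between $P$ and $P'$} is available when $L=(1-\theta)P+\theta P'$ with $\theta\in[0,1]$. At each step $\theta$ changes by $\pm\min\{\zeta,\theta,1-\theta\}$, with a fair independent sign, until it reaches 0 or 1. Here $\zeta>0$ is small enough that all $\|b_i\|_2\le1/2$. From any position, $\lceil1/\zeta\rceil$ steps towards the nearer end finish the gamble, so its expected duration is finite. By optional stopping it ends at $P'$ with probability equal to the initial $\theta$, in which case we say it is \emph{won}, and it costs every algorithm zero in expectation. When $P=P'$ it is simply a coin toss.

A \emph{plan} is a finite decision tree of such moves that starts at $L=0$ and stays in the nonnegative orthant. Let $T$ be the total amount shifted. Let $B_k$ be the largest $k$th coordinate of an end point of a move that was made, counting both end points of each gamble. Put $B=\min_kB_k$.

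\begin{lemma}[Plans]\label{lem:plan}
Every plan satisfies $\E T\le c_K\,\E B$.
\end{lemma}

\begin{proof}
Suppose an algorithm satisfies \eqref{eq:ratio}, and scale the points of the plan by $\gamma>0$. The expected final regret is $\gamma\E T$, and $\max_i\R_{k,i}\le\gamma B_k$. So $\gamma\E T\le c\gamma\E B+C$. Let $\gamma\to\infty$.
\end{proof}

The same moves show that the form of our guarantees is needed.

\begin{example}\label{ex:necessary}
Shift by $N$ and gamble between $(2N,0)$ and $(0,2N)$. One expert ends with regret zero, while every algorithm has expected regret $N$. So the running maximum in \eqref{eq:ratio} cannot be replaced by the final value.

Next shift by $-N$, gamble between $(-2N,0)$ and $(0,-2N)$, and shift by $2N$. Realise these losses with $X=[-1,1]$, $\ell_i=(-1)^i$ and $z_{k,i}=(-1)^ib_{k,i}$, so that each regret is within 1 of the corresponding cumulative loss. One expert never has regret above 1, while every algorithm has expected regret at least $N$. So some lower bound on the regrets of the experts is necessary.
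\end{example}

\begin{lemma}[Cost of a Default Expert]\label{lem:conflict}
Let $\beta>0$ and $C>0$. Suppose an algorithm for two experts has $\R_n\le\R_{1,n}+C$ whenever $|D_i|\le\beta\log i$ for all $i$. Then its regret is unbounded over sequences with $\R_{1,i}\ge0$ and $0\le\R_{2,i}\le2C$ for all $i$.
\end{lemma}

\begin{proof}
Given $N>2C$, issue zero losses until $\beta\log i\ge N$. Shift by $2C$, and gamble between $(0,2C)$ and $(N,2C)$. The expected final regret is $2C$. At the first end point the regret is at most $C$. The second has probability $2C/N$, so the conditional mean of the regret there is at least $N/2$.
\end{proof}

\subsection{Two Experts}

\begin{lemma}[Two-Expert Lower Bound]\label{lem:lowtwo}
$c_2\ge1+\rho/2$.
\end{lemma}

\begin{proof}
Fix an integer $p\ge2$ and let $r>1$ solve $p(1-1/r)=1+r^{-p}$. A solution exists by continuity. As $p\to\infty$ we have $r=1+O(1/p)$, so $\log r^p=1+r^{-p}+o(1)$ and $r^p\to\rho$. We use the equation in the form
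\begin{equation}\label{eq:critical}
p(r-1)=r^{1-p}(1+r^p).
\end{equation}

The plan keeps levels $m_1,m_2$, both initially 1, and proceeds in rounds that start at $L=0$. In a round, shift by $\sigma=m_1m_2/(m_1+m_2)$ and gamble between $m_1e_1$ and $m_2e_2$. This ends at $m_ke_k$ with probability $\sigma/m_k$. Whenever $L=m_ke_k$, multiply $m_k$ by $r$. If now $m_k=r^pm_{k'}$ the rounds \emph{halt}. Otherwise gamble between 0 and the new point $m_ke_k$. The round ends when $L$ returns to 0.

Put $W=m_1+m_2$. Suppose a round starts with $m_k=r^dm_{k'}$, so that $|d|<p$. For $j=0,\dots,p-d-1$, the point $r^jm_ke_k$ is reached with probability $\sigma/(r^jm_k)$, and reaching it adds $(r-1)r^jm_k$ to the level. The expected increase of $m_k$ is thus $(p-d)(r-1)\sigma$, and that of $W$ is $2p(r-1)\sigma$. Expert $k$ causes a halt with probability $\sigma/(r^{p-1}m_{k'})$, and $W$ then equals $(1+r^p)m_{k'}$. By \eqref{eq:critical}, the halting outcomes contribute exactly $2p(r-1)\sigma$ to the expected new value of $W$.

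Let $W_N$ be the value of $W$ and $T_N$ the total shift after $N$ rounds, or at the halt if that comes first. Let $F_N$ be the event that there has been no halt. Induction on $N$ gives
\[
\E[W_N1_{F_N}]=2,\qquad \E[W_N1_{F_N^c}]=2p(r-1)\E T_N .
\]
On $F_N$ the next shift is at least $\frac12\min\{m_1,m_2\}\ge W_N/(2(1+r^p))$. Hence $\E T_N\ge N/(1+r^p)$, which tends to infinity.

End the plan after $N$ rounds, or at the halt, with one more shift by $m=\min\{m_1,m_2\}$. An expert with level $m$ is at 0 before this shift, so $B\le m$ and $T=T_N+m$. On $F_N$ we have $m\le W_N/2$, and otherwise $m=W_N/(1+r^p)$. By \eqref{eq:critical}, $\E m\le1+2r^{1-p}\E T_N$. Lemma~\ref{lem:plan} now gives
\[
c_2\ge1+\frac{\E T_N}{1+2r^{1-p}\E T_N}.
\]
Let $N\to\infty$ and then $p\to\infty$.
\end{proof}

\subsection{Many Experts}

The next plan raises the losses of all experts at unit rate and lets each expert gamble its way back to zero. One of $K$ independent experts is lucky enough to keep its peak near $T/\log K$. Choosing when to stop adds $\log\log K$ to this ratio. A gamble shared between the experts adds a second $\log\log K$.

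\begin{lemma}[General Lower Bound]\label{lem:lowmany}
$c_K\ge\log K+2\log\log K-O(1)$.
\end{lemma}

\begin{proof}
We may assume that $K$ is large. In this proof put $\lambda=\log K+2\log\log K$. Let $N_0$ be large in terms of $K$, and let $\bar N>N_0$ be an integer that will tend to infinity.

\emph{The rounds.} Expert $K$ takes part only in shifts, which ensures $B\le T$. Every other expert has an integer level $m_k$, initially 1, and is active until it retires. Retired experts keep their levels and take part only in shifts. Each round $t=1,2,\dots$ starts with all active experts at 0 and has three stages.
\begin{enumerate}
\item Shift by 1.
\item If $2\le t<\bar N$ and no joint gamble has yet been won, make a \emph{joint gamble}. Its participants are the active experts with $4t/\lambda<m_k\le t$, and the other coordinates do not move. With probability $1/t$ it is won, and each participant moves to $m_k$ and retires. Otherwise each participant moves to $(t-m_k)/(t-1)$. The mean position of each participant is 1, so this is a valid gamble.
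\item Each active expert in turn makes a \emph{trial}, in which only its own coordinate moves. It gambles between 0 and $m_k$, and after each win it raises $m_k$ by one and gambles again. The trial ends at the first loss, or with retirement if $m_k$ reaches $\bar N$.
\end{enumerate}
Consider a trial that starts from $L_k=\theta\in[0,1]$. For every integer $H$ with $m_k\le H<\bar N$, it raises the level above $H$ with probability $\theta/H$.

Let $N$ be the round in which a joint gamble is won, with $N=\bar N$ if none is. Then $\Prob(N\ge t)=1/(t-1)$ for $2\le t\le\bar N$, so $\E N\to\infty$ as $\bar N\to\infty$. The chance of winning a joint gamble does not depend on the state, so $N$ can be drawn in advance. Given $N$, experts $1,\dots,K-1$ evolve independently with the same law.

\emph{The stopping rule.} If $N<N_0$, stop after round $2N$. Otherwise put $I=\lfloor\lambda/9\rfloor$, and for $1\le j\le I$ define
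\[
t_j=2N-j\lceil8N/\lambda\rceil,\qquad \lambda_j=\lambda-2\log(I/j),\qquad H_j=\lfloor t_j/\lambda_j\rfloor .
\]
Since $K$ and $N_0$ are large, $N<t_j\le2N$, $\lambda_j\ge\lambda/2$ and $N/\lambda-1\le H_j\le4N/\lambda$. An expert \emph{passes test $j$} if its level after round $t_j$ is at most $H_j$. Retirement requires a level above $4N/\lambda$, so such an expert is still active and has $B_k\le H_j$ at that time.

The tests occur in the order $I,I-1,\dots,1$. Stop at the first test that some expert passes, and call its index $J$. If there is none, stop after round $2N$ and put $J=0$. To compute probabilities we condition on $N\ge N_0$ and imagine that all $2N$ rounds are played.

\emph{One expert and one test.} Fix an expert $k<K$ and let $A_j$ be the event that it passes test $j$. We claim that
\begin{equation}\label{eq:pass}
\Prob(A_j\mid N)\ge\lambda e^{-\lambda_j-7}.
\end{equation}
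Write $H=H_j$, and let $\theta_s\in[0,1]$ be the starting position of the expert's trial in round $s$. Let $Q$ be the law obtained by conditioning each successive trial not to raise the level above $H$. By the chain rule, $\Prob(A_j\mid N)=\E_Q\prod_{s\le t_j}(1-\theta_s/H)$. Jensen's inequality and $\log(1-\theta/H)\ge-\theta/(H-1)$ give
\begin{equation}\label{eq:jensen}
\log\Prob(A_j\mid N)\ge-\frac{t_j}{H-1}+\frac1{H-1}\sum_{s\le t_j}\E_Q(1-\theta_s).
\end{equation}

Let $Y_s\ge0$ be the value of $H-m_k$ at the start of round $s$ under $Q$. For $s\ge2H$ we have $\theta_s\ge1/2$. So in such a round, for an integer $1\le d<H$, a level that is at most $H-d$ remains so with $Q$-probability
\[
\frac{1-\theta_s/(H-d)}{1-\theta_s/H}\le1-\frac{d}{2H^2}.
\]
If $s\ge4H$, at least $s/2$ such rounds precede round $s$. Hence $Q(Y_s\ge d)\le e^{-sd/(4H^2)}$, and summing over $d\ge1$ gives $\E_QY_s\le4H^2/s$.

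Now let $4H\le s\le\lambda H/8$. Then $s\le N/2$, so a joint gamble is made and lost in round $s$. If $m_k>H/2$ then $4s/\lambda<m_k\le s$, so the expert participates and $1-\theta_s=(m_k-1)/(s-1)$. It follows that
\[
1-\theta_s\ge\frac{H-1-2Y_s}{s}.
\]
This also holds if $m_k\le H/2$, since the right side is then negative. Summing over this range of $s$, and using that $H$ is large,
\[
\sum_{s\le t_j}\E_Q(1-\theta_s)\ge(H-1)\log\frac\lambda{32}-\frac{8H^2}{4H-1}\ge(H-1)\Big(\log\frac\lambda{32}-3\Big).
\]
For $N_0$ large we have $t_j/(H-1)\le\lambda_j+1/2$. Since $\log32+3.5<7$, inequality \eqref{eq:jensen} yields \eqref{eq:pass}.

\emph{All experts and several tests.} After round $N$ every trial starts from 1. So for $j'<j$,
\[
\Prob(A_{j'}\mid A_j,N)\le(1-1/H_{j'})^{t_{j'}-t_j}\le e^{-2(j-j')}.
\]
These bounds sum over $j'$ to less than $1/2$. The events ``the expert passes test $j$ and no later test'' are disjoint, and each therefore has probability at least $\frac12\Prob(A_j\mid N)$. By \eqref{eq:pass}, for $1\le j\le I/2$ the expert passes one of the tests $j+1,\dots,2j$ with probability at least
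\[
\frac j2\,\lambda e^{-\lambda-7}\Big(\frac I{2j}\Big)^2=\frac{e^{-7}}8\,\lambda Ie^{-\lambda}\cdot\frac Ij .
\]
By the choice of $\lambda$, $(K-1)\lambda Ie^{-\lambda}\ge1/20$. Independence of the experts now gives, with $\gamma=e^{-7}/160$,
\[
\Prob(J\le j\mid N)\le e^{-\gamma I/j}\qquad(1\le j\le I/2).
\]
Thus $\Prob(1\le J\le I/\xi\mid N)\le e^{-\gamma\xi}$ for $\xi\ge2$, and $\Prob(J=0\mid N)\le e^{-\gamma I}$. Both $\E[\log(I/J);\,J\ge1\mid N]$ and $\lambda^2\Prob(J=0\mid N)$ are therefore bounded by universal constants.

\emph{The ratio.} If $J\ge1$ then $B\le T/\lambda_J$, so
\[
\lambda B\le T+\frac{2T}{\lambda_J}\log\frac IJ\le T+\frac{8N}\lambda\log\frac IJ .
\]
If $J=0$ then $\lambda B\le2\lambda N$. Since $T\ge N$, there is a universal constant $C$ such that $\lambda\E[B\mid N]\le(1+C/\lambda)\E[T\mid N]$ whenever $N\ge N_0$. When $N<N_0$ we have $B\le2N_0$. Hence
\[
\lambda\,\E B\le(1+C/\lambda)\E T+2\lambda N_0 .
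\]
Let $\bar N\to\infty$, keeping $N_0$ fixed. Then $\E T\ge\E N\to\infty$, and Lemma~\ref{lem:plan} gives $c_K\ge\lambda/(1+C/\lambda)\ge\lambda-C$.
\end{proof}

The upper and lower bounds together determine the efficiency ratio.

\begin{theorem}[Optimal Efficiency Ratio]\label{thm:ratio}
We have
\[
c_2=1+\rho/2=2.7955\ldots,\qquad c_K=\log K+2\log\log K+O(1).
\]
Moreover, suppose an algorithm guarantees $\R_n\le\R_{k,n}+\kappa G_k(0,n)+C$ for all $k$ and $n$, for some constants $\kappa\ge0$ and $C$. Then $\kappa\ge\kappa_2$ if $K=2$, and $\kappa\ge\kappa_K-O(1)$ in general.
\end{theorem}

\begin{proof}
Letting $\eps\to0$ in case 3 of Theorem~\ref{thm:main} gives $c_K\le1+\kappa_K$. Lemmas~\ref{lem:lowtwo} and~\ref{lem:lowmany} give the matching lower bounds. A guarantee with coefficient $\kappa$ implies \eqref{eq:ratio} with $c=1+\kappa$, so $\kappa\ge c_K-1$.
\end{proof}

\section{Summary and Conclusions}

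Efficient regret does not require a gap between the experts. Weighting them by their peak lags, and passing unassigned weight to Hedge, is efficient at every rate for nonnegative regrets and keeps the minimax rate on all sequences. The resulting ratio can be made arbitrarily close to optimal for two experts, and within an additive constant of optimal for any number of experts.

Two quantitative questions remain open. We have not found the exact value of $c_K$ for $K\ge3$. We also do not know how fast the worst-case constant must grow as the ratio approaches $c_K$; the factor $\eps^{-2}$ in Theorem~\ref{thm:main} is only an upper bound.

\section*{Appendix}

The following is the usual analysis of Hedge \citep[Section 2.2]{CL}, written for an interval that need not start at the first step.

\begin{lemma}[Hedge on an Interval]\label{lem:hedge}
Suppose that $\pi_{k,i}\propto e^{-\eta L_{k,i-1}}$ for $m\le i\le t$, where $\eta>0$. Then
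\[
\sum_{i=m}^t\pi_i^\top(\Delta_i-\Delta_{i-1})\le\frac{\log K}\eta+\frac\eta8\sum_{i=m}^tv_i^2 .
\]
\end{lemma}

\begin{proof}
Put $U_i=-\eta^{-1}\log\sum_ke^{-\eta L_{k,i}}$, so that $L_i^*-\eta^{-1}\log K\le U_i\le L_i^*$. Hoeffding's lemma states that a random variable $Y$ confined to an interval of length $v$ has $\log\E e^{-\eta Y}\le-\eta\E Y+\eta^2v^2/8$. Applied to $b_{k,i}$ with $k$ drawn from $\pi_i$, it gives $\pi_i^\top b_i\le U_i-U_{i-1}+\eta v_i^2/8$. Sum this over $i$, and use $\pi_i^\top(\Delta_i-\Delta_{i-1})=\pi_i^\top b_i-(L_i^*-L_{i-1}^*)$.
\end{proof}

\end{document}
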